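# Sharp Smoothness Thresholds for Uniform Consistency of a Cross-Validated Density Estimator for Non-negative Random Variables

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The density estimator of Chaubey, Sen and Sen depends on a smoothing parameter $v$ and a boundary perturbation $\epsilon$. Their uniform consistency theorem concerns deterministic parameters, whereas in practice both are cross-validated. We take the Gamma kernel and minimize the unbiased cross-validation function over $1/n\le v\le 1/2$, $0\le\epsilon\le1$. Consider the $\alpha$-Hölder densities, $0<\alpha\le1$, whose Hölder constant decays like $(1+x)^{-1-\alpha}$. The resulting estimator is strongly uniformly consistent on $[0,\infty)$ for all of them if and only if $\alpha>1/\sqrt2$. Among those with $f(0)>0$ the exact condition is $\alpha>1/2$, and among those with $f(x)=O(x^\gamma)$, $\gamma\ge\alpha$, it is $\alpha\gamma>1/2$. Adding the constraint $nv\epsilon\ge(\log n)^3$ gives strong uniform consistency for every uniformly continuous density. For general kernels of bounded variation, we also extend the original theorem to data-dependent parameters under weaker conditions.

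KEY WORDS: Boundary correction; cross-validation; Gamma kernel; Hölder continuity; non-negative data; uniform consistency.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent lifetimes with a density $f$ on $[0,\infty)$. Since $f$ need not vanish at the origin, an estimator should be accurate up to the boundary. Chaubey, Sen and Sen (2007), hereafter CSS, proposed

$$f_n^+(x)=\frac1{n(x+\epsilon)^2}\sum_{i=1}^nX_i\,q_v\Big(\frac{X_i}{x+\epsilon}\Big),\qquad x\ge0,\tag{1.1}$$

where $q_v$ is a density on $(0,\infty)$ with mean 1 and variance $v^2$; see also Chaubey, Li, Sen and Sen (2012). Write $W(v)$ for the total variation of $t\mapsto tq_v(t)$. Theorem 3 of CSS asserts that $\sup_{x\ge0}|f_n^+(x)-f(x)|\to0$ a.s. under conditions which, in this notation, read:

A. $v_n\to0$ and $\epsilon_n\to0$;

B. $W(v_n)/\epsilon_n=o(\sqrt n/\log\log n)$;

C. $\sup_{t,v}tq_v(t)<\infty$;

D. $f$ is Lipschitz continuous.

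This leaves two gaps.

G1) *The conditions exclude the recommended parameters.* For the Gamma kernel $W(v)\asymp1/v$. The optimal orders given in CSS, $v\approx n^{-1/5}$ and $\epsilon=O(v^2)$, therefore violate B. Moreover, C cannot hold as printed, because Chebyshev's inequality gives $\sup_tt q_v(t)\ge c/v$ for small $v$.

G2) *The estimator that is computed is not covered.* CSS choose $(v,\epsilon)$ by cross-validation, and report that unbiased cross-validation gives a noisy estimate near the boundary.

For the ordinary kernel estimator, uniform consistency was characterized by Schuster (1969) and Bertrand-Retali (1978). Giné, Koltchinskii and Zinn (2004) treated weighted norms, and Einmahl and Mason (2005) allowed data-dependent bandwidths within a prescribed range. For asymmetric kernels such as that of Chen (2000), Bouezmarni and Scaillet (2005) proved uniform consistency on compact sets, Funke and Hirukawa (2025) obtained rates on expanding compact sets, and Ouimet (2026) studied minimax $L^p$ risks. Estimators close to (1.1) were analysed by Mnatsakanov and Sarkisian (2012) and Kakizawa and Igarashi (2017). The theory for these asymmetric estimators concerns deterministic smoothing parameters.

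Hall (1983) and Stone (1984) showed that cross-validation is asymptotically optimal for integrated squared error, and Bouezmarni and Rombouts (2010) extended this to boundary kernels. Such optimality does not settle G2. The perturbation suppresses spikes near zero which carry little $L^2$ mass but may determine the uniform error. We know of no earlier result on whether cross-validation chooses $\epsilon$ large enough to suppress them.

In this paper we answer that question for the Gamma kernel, with exact thresholds on weighted Hölder classes. Section 2 fixes the notation. Section 3 closes G1 and supplies criteria that apply to random parameters. Section 4 contains the main result, Theorem 3, and a constrained rule that is consistent for every uniformly continuous density. All proofs are in the Appendix.

## 2 The Estimator and a Class of Densities

Put $\theta=(v,\epsilon)$ and

$$\kappa_v(z,y)=\frac y{z^2}q_v\Big(\frac yz\Big),\qquad \hat g_v(z)=\frac1n\sum_{i=1}^n\kappa_v(z,X_i),$$

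so that $f_n^+(x)=\hat g_v(x+\epsilon)$. Thus (1.1) is a shifted log-transformation estimator in the sense of Wand, Marron and Ruppert (1991). If $T$ has density $q_v$, then

$$\int_0^\infty\kappa_v(z,y)\,dy=\int_0^\infty\kappa_v(z,y)\,dz=1,\qquad g_v(z):=E\hat g_v(z)=E[Tf(Tz)].\tag{2.1}$$

The uniform error is denoted by

$$\Delta_n(\theta)=\sup_{x\ge0}|f_n^+(x)-f(x)|.$$

**Gamma kernel.** By this we mean that $q_v$ is the Gamma density with shape $1/v^2$ and scale $v^2$, as in CSS. We then allow $\epsilon=0$, with $\hat g_v(0)=0$ by continuity.

**Hölder classes.** For $0<\alpha\le1$, let $\mathcal H(\alpha)$ consist of the densities for which there is a constant $C$ with

$$|f(y)-f(x)|\le C\,\frac{(y-x)^\alpha}{(1+x)^{1+\alpha}},\qquad 0\le x\le y.\tag{2.2}$$

Averaging over $y\in[x,2x+1]$ shows that $f(x)=O(1/(1+x))$, so the classes decrease as $\alpha$ increases. Every density with $|f'(x)|\le C(1+x)^{-2}$ lies in $\mathcal H(1)$. This includes the Exponential and Weibull examples of CSS and all lognormal and Lomax densities.

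## 3 Asymptotic Properties for Arbitrary Parameters

In this section the exceptional null sets do not depend on the sequence $\theta_n=(v_n,\epsilon_n)$. The parameters may therefore be arbitrary functions of the data.

### 3.1 General Kernels

**Theorem 1:** *Let $f$ be uniformly continuous on $[0,\infty)$. With probability one, $\Delta_n(\theta_n)\to0$ for every family $q_v$ and every sequence $\theta_n$ with $\epsilon_n>0$ such that*

$$v_n\to0,\qquad\epsilon_n\to0,\qquad W(v_n)/\epsilon_n=o(n/\log n).$$

**Remark 1:** This contains Theorem 3 of CSS. Condition C is removed, the order $\sqrt n/\log\log n$ in B becomes $n/\log n$, and D is weakened to uniform continuity. For the Gamma kernel $f_n^+$ is itself uniformly continuous, so the last assumption is necessary.

### 3.2 The Gamma Kernel

Here the third condition of Theorem 1 reads $nv_n\epsilon_n/\log n\to\infty$. When $f(0)>0$ and $v_n$ is polynomially small, it cannot be relaxed.

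**Theorem 2:** *Take the Gamma kernel. Let $f$ be bounded and continuous at $0$, with $f(0)>0$. With probability one, $\liminf\Delta_n(\theta_n)>0$ along any sequence of sample sizes on which $\epsilon_n\to0$, $v_n\le n^{-c}$ for some $c>0$, and $nv_n\epsilon_n=O(\log n)$.*

## 4 Cross-Validation

From now on the kernel is the Gamma kernel. Let $\Theta_n=[1/n,1/2]\times[0,1]$. The unbiased cross-validation function of CSS and the integrated squared error are

$$UCV(\theta)=\int_0^\infty f_n^+(x)^2dx-\frac2{n(n-1)}\sum_{i\ne j}\kappa_v(X_i+\epsilon,X_j),\qquad ISE(\theta)=\int_0^\infty(f_n^+-f)^2.$$

The following version of Stone's theorem is our starting point.

**Proposition 1:** *Let $f$ be bounded. There are random variables $\Gamma_n$, not depending on $\theta$, such that a.s.*

$$\frac{UCV(\theta)+\Gamma_n}{ISE(\theta)}\to1$$

*uniformly over $\theta\in\Theta_n$ with $\epsilon\ge(\log n)^3/n$. The convergence is uniform over all of $\Theta_n$ if $f$ is continuous and positive at $0$, or if $f(x)=O(x^\gamma)$ as $x\to0$ for some $\gamma>0$.*

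**Unconstrained cross-validation.** Let $\hat\theta_n=(\hat v,\hat\epsilon)$ be any measurable minimizer of $UCV$ over $\Theta_n$.

**Theorem 3:** *Let $0<\alpha\le1$.*

*(a) $\Delta_n(\hat\theta_n)\to0$ a.s. for every $f\in\mathcal H(\alpha)$ with $f(0)>0$ if and only if $\alpha>1/2$.*

*(b) Let $\gamma\ge\alpha$. Then $\Delta_n(\hat\theta_n)\to0$ a.s. for every $f\in\mathcal H(\alpha)$ with $f(x)=O(x^\gamma)$ as $x\to0$ if and only if $\alpha\gamma>1/2$.*

*(c) $\Delta_n(\hat\theta_n)\to0$ a.s. for every $f\in\mathcal H(\alpha)$ if and only if $\alpha>1/\sqrt2$.*

*Whenever the stated inequality fails, including at equality, the class contains a density for which $\Delta_n(\hat\theta_n)$ does not tend to zero even in probability.*

**Remark 2:** The two mechanisms can be described informally. If $f(0)>0$, the integrated variance grows like $\log(1/\epsilon)/(nv)$, and for $\alpha>1/2$ this pushes $\hat\epsilon$ far enough from zero. If $f(0)=0$, that penalty disappears. The smallest observation, of order $n^{-1/(1+\gamma)}$, can then leave a spike of height $1/(n\hat vX_{(1)})$. A rough feature elsewhere in the density can force $\hat v\asymp n^{-1/(1+2\alpha)}$. The spike is then negligible only if $(1+\gamma)^{-1}+(1+2\alpha)^{-1}<1$, that is, $\alpha\gamma>1/2$.

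**Remark 3:** The failure in (a) is not peculiar to $UCV$. The proof applies to every rule with values in $\Theta_n$ whose $ISE$ is a.s. asymptotic to $\min_{\Theta_n}ISE$. For the density constructed there, $L^2$ optimality and uniform consistency are incompatible.

**Constrained cross-validation.** Let $\theta_n^*$ be a measurable minimizer of $UCV$ over $\{\theta\in\Theta_n:nv\epsilon\ge(\log n)^3\}$.

**Theorem 4:** *For every uniformly continuous density $f$ on $[0,\infty)$, $\Delta_n(\theta_n^*)\to0$ a.s. If $f\in\mathcal H(\alpha)$ with $\alpha>1/2$ and $f(0)>0$, then a.s. the constrained and unconstrained problems have the same minimizers for all large $n$.*

For this rule, Conditions A–C are no longer needed, and D is replaced by the weakest possible assumption. We do not treat biased cross-validation, or the unconstrained rule without the tail weight in (2.2).

## APPENDIX: PROOFS

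Write $L=\log n$ and $M=\sup f$. Let $P$ be the law of $X_1$, $P_n$ the empirical measure, and $\nu_n=P_n-P$. The norm and inner product of $L^2(0,\infty)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Put

$$\tau_\epsilon\psi=\psi(\cdot+\epsilon),\qquad S\psi(z)=E[T\psi(Tz)],\qquad b_\theta=\tau_\epsilon g_v-f.$$

Positive constants $c,C$ do not depend on $n$ or $\theta$. "Eventually" means for all large $n$, with probability one.

We use two known inequalities. For a bounded function $K(x,y)$ and independent copies $X,X'$ of $X_1$, let

$$\tilde K(x,y)=K(x,y)-EK(x,X)-EK(X,y)+EK(X,X'),\qquad D_n(K)=\frac1{n(n-1)}\sum_{i\ne j}\tilde K(X_i,X_j),$$

and $B(K)^2=\sup_xEK(x,X)^2+\sup_yEK(X,y)^2$. For each $A>0$ there is a constant $C$, depending only on $A$, such that each of the following holds with probability at least $1-n^{-A}$:

$$|\nu_n\ell|\le C\{(P\ell^2)^{1/2}(L/n)^{1/2}+\|\ell\|_\infty L/n\},\tag{A.1}$$

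$$|D_n(K)|\le CL^2\Big\{\frac{(EK(X,X')^2)^{1/2}}n+\frac{B(K)}{n^{3/2}}+\frac{\|K\|_\infty}{n^2}\Big\}.\tag{A.2}$$

The first is Bernstein's inequality. The second follows by symmetrizing $K$ and applying Giné, Latała and Zinn (2000, Theorem 3.3) with the decoupling theorem of de la Peña and Montgomery-Smith (1995).

**Proof of Theorem 1.** Apply (A.1) to the $O(n^2)$ intervals whose endpoints are quantiles of orders $j/n$, and enclose an arbitrary interval between two of these. Eventually, for all intervals $I$ and all $0<\delta\le1$,

$$|\nu_n(I)|\le\delta P(I)+CL/(\delta n).$$

Let $k(t)=tq_v(t)$. By the coarea formula, $\{k>\lambda\}$ is, for almost every $\lambda>0$, a union of $j(\lambda)$ disjoint intervals, where $\int j(\lambda)\,d\lambda\le W(v)$. Now $\hat g_v(z)=z^{-1}P_nk(\cdot/z)$, $k=\int_0^\infty1\{k>\lambda\}\,d\lambda$ and $g_v\le M$. Summing over the intervals and integrating in $\lambda$ gives, eventually,

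$$|\hat g_v(z)-g_v(z)|\le\delta M+\frac{CW(v)L}{\delta nz}\qquad\text{for all }z>0,\ q_v,\ \delta\le1.\tag{A.3}$$

A uniformly continuous density vanishes at infinity, so $\sup_z|f(tz)-f(z)|\to0$ as $t\to1$. Also $E[T1\{|T-1|>\eta\}]\le(1+v^2)^{1/2}v/\eta$. Hence

$$\sup_z|g_v(z)-f(z)|\to0\quad\text{as }v\to0.\tag{A.4}$$

Apply (A.3) and (A.4) at $z=x+\epsilon_n$, use uniform continuity, and let $\delta\to0$. □

**Properties of the Gamma kernel.** Let $v\le1/2$, $a=v^{-2}$ and $s=v^{-1}\log(y/z)$. Then

$$\kappa_v(z,y)=\frac{\phi_v(s)}{vz},\qquad\phi_v(s)=c_v\exp\{-a(e^{vs}-1-vs)\},\qquad c_v=\frac{a^{a-1/2}e^{-a}}{\Gamma(a)},$$

and $\phi_v$ is the density of $v^{-1}\log T$. By Stirling's formula, $c\le c_v\le C$, and $\phi_v$ tends locally uniformly to the standard normal density $\phi$ as $v\to0$. In particular $W(v)=2c_v/v$.

Since $a(e^{vs}-1-vs)\ge\int_0^{|s|}(|s|-u)e^{-u/2}du\ge2|s|-4$, we have $\phi_v(s)\le Ce^{-2|s|}$. Also $\phi_v\ge c$ on $[-1,1]$. Differentiation gives

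$$\partial_z\kappa_v(z,y)=z^{-1}\{a(y/z-1)-1\}\kappa_v(z,y),\tag{A.5}$$

$$\kappa_v\le\frac{Ce^{-|s|}}{v(y\vee z)},\qquad|\partial_z\kappa_v|\le\frac{Ce^{-|s|}}{(vz)^2},\qquad|\partial_v\kappa_v|\le\frac{Ce^{-|s|}}{v^2z}.\tag{A.6}$$

The lower bound on $\phi_v$ yields, for $4z_1\le z_2\le\infty$,

$$\int_{z_1}^{z_2}E\kappa_v(z,X)^2dz\ge\frac cv\int_{2z_1}^{z_2/2}\frac{f(y)}y\,dy.\tag{A.7}$$

Finally, $ET^j\le C_j$ for each $j\ge-2$, and $E(T-1)^4\le Cv^4$.

**Lemma 1:** *Let $f$ be bounded and $\theta\in(0,1/2]\times[0,1]$.*

*(i) $\|b_\theta\|\ge cv^2$, and $\|b_\theta\|\to0$ if and only if $\theta\to(0,0)$.*

*(ii) If $f\in\mathcal H(\alpha)$, then $\|b_\theta\|\le C(v+\epsilon)^\alpha$, and $\|\tau_\epsilon\psi-\tau_{\epsilon'}\psi\|\le C|\epsilon-\epsilon'|^\alpha$ for $\psi=f$ and $\psi=g_v$. If $\alpha>1/2$, then also $\|g_v'\|\le Cv^{\alpha-1}$.*

*Proof.* (i) Minkowski's inequality gives $\|g_v\|\le\|f\|E\sqrt T$, and $E\sqrt T=1-\frac12E(\sqrt T-1)^2\le1-cv^2$. Thus $\|b_\theta\|\ge\|f\|-\|g_v\|\ge cv^2$. Continuity of dilations in $L^2$ gives $\|g_v-f\|\to0$ as $v\to0$. The function $\epsilon\mapsto\|\tau_\epsilon f-f\|$ is continuous and vanishes only at $0$. These facts prove (i).

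(ii) By (2.2),

$$|f(Tz)-f(z)|\le C|T-1|^\alpha(1\vee T^{-2})z^\alpha(1+z)^{-1-\alpha}.$$

The Cauchy–Schwarz inequality then gives $\|g_v-f\|\le Cv^\alpha$. By (2.1) and the moment bounds, $g_v$ satisfies (2.2) with a constant independent of $v$. This proves the first two claims. By (2.1) and (A.5),

$$g_v'(z)=z^{-1}E\big[T\{a(T-1)-1\}\{f(Tz)-f(z)\}\big].$$

Hence $|g_v'(z)|\le C(vz)^{\alpha-1}(1+z)^{-1-\alpha}$, which is square integrable when $\alpha>1/2$. □

**Proof of Theorem 2.** It suffices to treat each rational $c\in(0,1)$. Put $d=cL/(4Mn)$. We claim that eventually every subinterval of $[0,1]$ of length $n^{c-1}$ contains an interval of length $d$ free of observations.

Divide $[0,1]$ into blocks of length $n^{c-1}/2$. Each block contains at least $c'n^c/L$ disjoint cells of length $d$. A given cell is empty with probability at least $(1-Md)^n\ge n^{-c/2}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so all cells of a block are occupied with probability at most $\exp(-c'n^{c/2}/L)$. The claim follows by the Borel–Cantelli lemma.

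Suppose that $\Delta_n(\theta_n)\to0$ along a subsequence satisfying the hypotheses, and write $v=v_n$. Put $z_n=\epsilon_n\vee n^{c-1}$, and let $y_n\in[2z_n,3z_n]$ be the centre of an empty interval of length $d$. Then $y_n\to0$ and $nvy_n=O(L)$.

Let $\mu_n$ place mass $(nvy_n)^{-1}$ at each point $v^{-1}\log(X_i/y_n)$. Since $d/(vy_n)$ is bounded below, $\mu_n$ vanishes on a fixed neighbourhood of $0$. Moreover,

$$e^{-vu}\int\phi_v(s-u)\,\mu_n(ds)=\hat g_v(y_ne^{vu})\to f(0)$$

uniformly for $|u|\le(\log2)/v$, because $y_ne^{vu}\ge\epsilon_n$ there. Hence $\mu_n[u-1,u+1]\le C$ for these $u$.

The total mass of $\mu_n$ is at most $n/v$. For fixed $u$, the region $|s|>(\log2)/v$ therefore contributes $O(nv^{-1}4^{-1/v})=o(1)$ to the integral. So a further subsequence converges vaguely to a measure $\mu$ with $\sup_u\mu[u-1,u+1]<\infty$ and $\phi*\mu\equiv f(0)$.

The Fourier transform of $\phi$ has no zeros. As in Wiener's Tauberian theorem, the tempered distribution $\mu(ds)-f(0)\,ds$ must then be zero. This is impossible, since $\mu$ vanishes near $0$. □

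**Proof of Proposition 1.** The strategy is that of Stone (1984), with separate treatment of the observations nearest zero.

Put $\zeta=L^3/n$. Let $x_\theta=\zeta$ if $\epsilon<\zeta$, and $x_\theta=0$ otherwise. Put $z_\theta=x_\theta+\epsilon\ge\zeta$, and define

$$V(\theta)=\frac1n\int_{z_\theta}^\infty E\kappa_v(z,X)^2dz,\qquad R(\theta)=\|b_\theta\|^2+V(\theta).$$

By (2.1) and (A.6),

$$V(\theta)\le\frac C{nv}E\frac1{X\vee\zeta}\le\frac{CL}{nv}.\tag{A.8}$$

For $\epsilon$ below a small fixed constant, (A.7) gives $V\ge c/(nv)$. For the remaining $\epsilon$, Lemma 1 gives $\|b_\theta\|\ge c\ge c/(nv)$. Thus, on $\Theta_n$,

$$R(\theta)\ge c\{v^4+(nv)^{-1}\}\ge cn^{-4/5}.\tag{A.9}$$

*Step 1: expansions.* Define

$$b_\theta^\circ(x)=g_v(x+\epsilon)1\{x\ge x_\theta\}-f(x),\qquad\ell_\theta(y)=\int_{x_\theta}^\infty b_\theta^\circ(x)\kappa_v(x+\epsilon,y)\,dx,$$

$$J=\int_0^{x_\theta}(f_n^+)^2,\qquad J'=\int_0^{x_\theta}ff_n^+,\qquad N=\frac1{n(n-1)}\sum_{i\ne j}\kappa_v(X_i+\epsilon,X_j)1\{X_i<x_\theta\}.$$

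The last three quantities vanish when $\epsilon\ge\zeta$. Let $Z=\int_{z_\theta}^\infty(\hat g_v-g_v)^2$ and $\Gamma_n=\|f\|^2+2\nu_nf$. Expanding the square gives

$$ISE=\|b_\theta^\circ\|^2+Z+J-2J'+2\nu_n\ell_\theta.$$

Hoeffding's decomposition for the kernel $K(x,y)=\kappa_v(x+\epsilon,y)1\{x\ge x_\theta\}$ gives

$$UCV+\Gamma_n=ISE+2J'-2N-2\nu_nb_\theta^\circ-2D_n(K).$$

With $H(y,y')=\int_{z_\theta}^\infty\kappa_v(z,y)\kappa_v(z,y')\,dz$, we have $0\le EH(y,X)\le M$, and therefore

$$Z=(1-n^{-1})D_n(H)+n^{-2}\sum_iH(X_i,X_i)+O(n^{-1}).$$

On each of the two parts $\{\epsilon<\zeta\}$ and $\{\epsilon\ge\zeta\}$ of $\Theta_n$, (A.6) shows that $K,H,b_\theta^\circ,\ell_\theta$ are Lipschitz in $\theta$ for the supremum norm, with constants polynomial in $n$. Using a grid of polynomial size and the Borel–Cantelli lemma, we may thus apply (A.1) and (A.2) eventually and simultaneously for all $\theta$. The same holds for differences at two values of $\theta$. The discretization error is an arbitrarily high power of $1/n$.

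Both $K(x,y)$ and $H(x,y)$ lie between $0$ and $C/\{v(y\vee\zeta)\}$, and have Lebesgue integral at most 1 in each variable. For either kernel, the supremum and $B^2$ are at most $C/(v\zeta)$, and the second moment is at most $CL/v$. By (A.2),

$$|D_n(K)|+|D_n(H)|\le C\Big\{\frac{L^{5/2}}{n\sqrt v}+\frac1{nvL}\Big\}\le C\rho_n,\qquad\rho_n:=\frac1{nvL}+\frac{L^6}n.$$

Since $EH(X,X)^2\le C/(v^2\zeta)$, (A.1) gives $n^{-2}\sum_iH(X_i,X_i)=V+O(\rho_n)$. Also $\|b_\theta^\circ\|^2=\|b_\theta\|^2+O(\zeta)$. Hence eventually, uniformly on $\Theta_n$,

$$ISE=R+J-2J'+2\nu_n\ell_\theta+O(\rho_n),\tag{A.10}$$

$$UCV+\Gamma_n=R+J-2N+2\nu_n(\ell_\theta-b_\theta^\circ)+O(\rho_n).\tag{A.11}$$

By (2.1), integration against $\kappa_v$ is a contraction in $L^2$ and in $L^\infty$. So (A.1) bounds the $\nu_n$ terms by $C\{\|b_\theta^\circ\|(L/n)^{1/2}+L/n\}$. By (A.9), these terms and $\rho_n$ are $o(R)$, and $J'\le M(\zeta J)^{1/2}=o(R+J)$. It remains to show that $N=o(R)$.

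*Step 2: the term $N$.* Only $\epsilon<\zeta$ needs attention. If $f(x)=O(x^\gamma)$ and $\beta>1/(1+\gamma)$, then $\sum_iP(X_i\le2i^{-\beta})<\infty$. Hence

$$X_{(1)}>2n^{-\beta}\quad\text{eventually}.\tag{A.12}$$

Taking $\beta<1$ gives $N=0$ eventually.

Now let $f$ be continuous and positive at $0$. The following facts hold eventually.

1. There are at most $CL^3$ observations in $[0,4\zeta]$, and $\sum_jX_j^{-1}1\{X_j>4\zeta\}\le CnL$. Both follow from (A.1).

2. Every subinterval of $[0,4\zeta]$ of length $n^{-1/10}\zeta$ contains at most $C$ observations. Indeed, some cell of a partition with this mesh contains 31 observations with probability at most $Cn^{1/10}(ML^3n^{-1/10})^{31}$, which is summable.

3. $X_{(i)}\ge ci/(nL^{2/3})$ for $2\le i\le n$. Indeed, for sample size $m$ and small $\delta$, the probability that $X_{(i)}\le\delta i/m$ for some $i\ge2$ is at most $\sum_{i\ge2}\binom mi(M\delta i/m)^i\le C\delta^2$. Take $m=2^k$ and $\delta=k^{-2/3}$, and use that $X_{(i)}$ decreases with the sample size.

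In the sum defining $N$ we have $X_i+\epsilon<2\zeta$. If $X_j>4\zeta$, then (A.6) gives $\kappa_v(X_i+\epsilon,X_j)\le C/X_j$. By fact 1, these pairs contribute at most $CL^4/n$. For the other pairs, $(X_i+\epsilon)\vee X_j\ge X_i\vee X_{(2)}$, so their contribution is at most

$$\frac C{n^2v}\sum_{i:X_i<\zeta}\frac1{X_i\vee X_{(2)}}\sum_{j:X_j\le4\zeta}\exp\Big(-\frac{|X_j-X_i-\epsilon|}{4v\zeta}\Big).$$

By facts 1 and 3, $\sum_{i:X_i<\zeta}(X_i\vee X_{(2)})^{-1}\le CnL^{2/3}\log L$. The inner sum is always at most $CL^3$. By fact 2, it is at most $C$ when $v\le n^{-1/10}$. Therefore

$$N\le CL^{3/4}/(nv)\qquad\text{if }v\le n^{-1/10}.\tag{A.13}$$

This is $o(R)$, because (A.7) gives $V\ge cL/(nv)$ for $\epsilon<\zeta$. If $v>n^{-1/10}$, then $N\le CL^4/(nv)=o(v^4)$. □

The proof shows that $ISE$ and $UCV+\Gamma_n$ are both $(1+o(1))(R+J)$. So under either boundary assumption of Proposition 1, a.s.,

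$$R(\hat\theta_n)\le(1+o(1))\inf\{R(\theta):\theta\in\Theta_n,\ \epsilon\ge\zeta\}.\tag{A.14}$$

**Proof of Theorem 3: sufficiency.** Use (A.14) with $v=\epsilon=(L/n)^{1/(1+2\alpha)}$, together with Lemma 1 and (A.8). Eventually

$$R(\hat\theta_n)\le C(L/n)^{2\alpha/(1+2\alpha)}.\tag{A.15}$$

In particular, $\hat\theta_n\to(0,0)$ a.s.

*(a)* Let $\alpha>1/2$ and write $v=\hat v$. By (A.9) and (A.15), eventually $cn^{-1/2}\le v\le Cn^{-1/8}$. Put

$$\eta=(2\alpha-1)/40,\qquad e_1=n^\eta/(nv),\qquad e_2=n^{2\eta}/(nv).$$

Then $2\zeta\le e_1$, $e_2\to0$ and $e_2\le Cn^{2\eta}v$. Suppose that $\hat\epsilon\le e_1$. We compare $\hat\theta=\hat\theta_n$ with $\theta'=(v,e_2)$ by means of (A.11).

Since $z_{\hat\theta}\le e_1$ and $f(0)>0$, (A.7) gives

$$V(\hat\theta)-V(\theta')\ge c\eta L/(nv).$$

For $\epsilon\le e_2$, Lemma 1 gives $|\partial_\epsilon\|b_\theta\|^2|\le2\|b_\theta\|\|g_v'\|\le Cn^{2\eta}v^{2\alpha-1}$. The two squared biases therefore differ by at most

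$$Cn^{4\eta}v^{2\alpha-1}/(nv)\le Cn^{-\eta}/(nv).$$

Next, $\ell_\theta(y)=\int\psi_\theta(z)\kappa_v(z,y)\,dz$, where $\psi_\theta(z)=\{g_v(z)-f(z-\epsilon)\}1\{z\ge z_\theta\}$. By Lemma 1 and boundedness,

$$\|\psi_{\hat\theta}-\psi_{\theta'}\|^2+\|b^\circ_{\hat\theta}-b^\circ_{\theta'}\|^2\le C(e_2+e_2^{2\alpha})\le Ce_2.$$

So the $\nu_n$ terms in (A.11) differ by $O\{(e_2L/n)^{1/2}+L/n\}$. This is $o(1/(nv))$, since $\eta<1/16$.

Finally, $\rho_n=o(1/(nv))$, $J(\hat\theta)\ge0$, $J(\theta')=N(\theta')=0$, and $N(\hat\theta)$ satisfies (A.13). The variance difference dominates, so $UCV(\hat\theta)>UCV(\theta')$ for large $n$. This contradicts minimality. Thus eventually every minimizer satisfies

$$n\hat v\hat\epsilon>n^\eta,\tag{A.16}$$

and Theorem 1 applies.

*(b)* Since $\alpha\gamma>1/2$, we can choose $\beta$ with $1/(1+\gamma)<\beta<2\alpha/(1+2\alpha)$. Put $z_*=n^{-\beta}$. By (A.9) and (A.15), $L/(n\hat vz_*)\to0$. Hence (A.3) and (A.4) give

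$$\sup_{z\ge z_*}|\hat g_{\hat v}(z)-f(z)|\to0.$$

By (A.12) and (A.5), $\hat g_{\hat v}$ is eventually increasing on $[0,z_*]$. On that interval it is therefore bounded by $f(z_*)+o(1)=o(1)$, and $f$ tends to zero there as well. Since $\hat\epsilon\to0$, the result follows.

*(c)* If $f\in\mathcal H(\alpha)$ and $f(0)=0$, then $f(x)=O(x^\alpha)$. Combine (a) with (b) for $\gamma=\alpha$. □

**Proof of Theorem 3: necessity.** We use lacunary series of Weierstrass type, with waves that are nearly eigenfunctions of $S$. Fix a nonzero $C^\infty$ function $\chi$ supported in $[1,2]$, with $0\le\chi\le1$. Let $\omega_1$ be large and put

$$\omega_{k+1}=e^{\omega_k},\qquad w_k(x)=\omega_k^{-\alpha}\chi(x)\cos(\omega_k\log x).$$

With $c_0$ a normalizing constant, consider two densities.

*Example I.* Let $\alpha=1/2$ and $f=c_0\{e^{-x}+\sum_kw_k\}$.

*Example II.* Let $0<\alpha\le1/\sqrt2$ and $f=c_0\{\chi+\sum_kw_k+\sum_ku_k\}$, where

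$$x_k=\omega_k^{-2\alpha},\qquad u_k(x)=\omega_k^{-1}\chi(x/x_k).$$

For large $\omega_1$ both functions are non-negative, and the $u_k$ have disjoint supports in $(0,1)$. Lacunarity gives $\sum_k\min(\omega_k^{-\alpha},\omega_k^{1-\alpha}\delta)\le C\delta^\alpha$. The $u_k$ have bounded $\alpha$-Hölder constants, because $\omega_k^{-1}=x_k^{1/(2\alpha)}\le x_k^\alpha$. Thus $f\in\mathcal H(\alpha)$ in both examples.

In Example II, $f(x)=O(x^{1/(2\alpha)})$. If $\gamma\ge\alpha$ and $\alpha\gamma\le1/2$, then $\alpha\le1/\sqrt2$ and $\gamma\le1/(2\alpha)$. So Example II serves for (b) and (c). Example I serves for (a), since the classes are nested.

Write $\omega=\omega_k$, $h=1/\omega$ and $w=w_k$. The symbol $\tilde O$ will hide powers of $\log\omega$. Decompose

$$f/c_0=p+w+r,$$

where $p$ consists of the leading term and all terms of index less than $k$. Then $p,p',p''$ are $\tilde O(1)$, as are the corresponding derivatives of $Sp$, and $\|r\|_\infty=O(h)$.

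We repeatedly use one consequence of integration by parts. Let $\Phi$ be a $C^1$ function supported in $[1/2,3]$ and let $0\le t\le1$. The integral of $\Phi$ against $x^{i\omega}$, $(x+t)^{i\omega}$, or their product, is $O(h\|\Phi\|_{C^1})$.

Put $m=ET^{1+i\omega}$ and $\lambda=e^{-\omega^2v^2/2}$. For $z\le3$ we have $E[T\chi(Tz)(Tz)^{i\omega}]=m\chi(z)z^{i\omega}+O(v)$. Consequently,

$$Sw(z)=h^\alpha\{\chi(z)\,\mathrm{Re}(mz^{i\omega})+O(v)\},\qquad 0<z\le3,\tag{A.17}$$

and, from $(Sw)'(z)=E[T^2w'(Tz)]$,

$$(Sw)'(z)=-h^{\alpha-1}z^{-1}\chi(z)\,\mathrm{Im}(mz^{i\omega})+O(h^\alpha),\qquad1\le z\le3,\ v\le h.\tag{A.18}$$

*Step 1: small bias forces small parameters.* We show that there is $\delta_0>0$ such that, for all large $k$,

$$\|b_\theta\|\le\delta_0h^\alpha\quad\text{implies}\quad v\le h\ \text{ and }\ \epsilon\le h.\tag{A.19}$$

Otherwise, along a subsequence, there are parameters with $\|b_\theta\|=o(h^\alpha)$ and $v\vee\epsilon>h$. Lemma 1 gives $\theta\to(0,0)$. Since $\phi_v\to\phi$ in $L^1$, the characteristic functions converge uniformly, so $m=\lambda+o(1)$.

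The contributions of $p$ and $r$ to $\langle b_\theta,w\rangle$ are $\tilde O(h^{1+\alpha})=o(h^{2\alpha})$. By (A.17),

$$o(1)=-\frac{\langle b_\theta,w\rangle}{c_0h^{2\alpha}}=\frac12\int\chi(x)^2\big\{1-\lambda\cos\big(\omega\log(1+\epsilon/x)\big)\big\}dx+o(1).$$

Pass to a subsequence on which $\omega v\to\lambda_1$ and $\omega\epsilon\to\lambda_2$ in $[0,\infty]$, so that $\lambda_1\vee\lambda_2\ge1$. If $\lambda_2=\infty$, the cosine term tends to zero by integration by parts. Otherwise the integral tends to $\int\chi^2\{1-e^{-\lambda_1^2/2}\cos(\lambda_2/x)\}dx$. The limit is positive in both cases, which is a contradiction.

*Step 2: the sample sizes.* Take $n=n_k=\lceil Ah^{-1-2\alpha}\Lambda\rceil$, where $\Lambda=\log\omega$ in Example I and $\Lambda=1$ in Example II. In the latter $E(1/X)<\infty$. In both cases, Lemma 1 and (A.8) give, for fixed $\eta,A>0$ and large $k$,

$$R(\eta h,\eta h)\le C\{\eta^{2\alpha}+(A\eta)^{-1}\}h^{2\alpha}.$$

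Choose $\eta$ small and then $A$ large, so that this is at most $\delta_0^2h^{2\alpha}/2$. By (A.14) and (A.19), a.s. for all large $k$,

$$\hat v\le h,\qquad\hat\epsilon\le h.\tag{A.20}$$

In Example I this gives $n\hat v\hat\epsilon=O(\log n)$ and $\hat v\le n^{-1/3}$. Theorem 2 yields $\liminf_k\Delta_{n_k}(\hat\theta_{n_k})>0$ a.s., which proves necessity in (a).

For the rest of the proof consider Example II. There (A.9) also gives $\hat v\ge c_1h$ for a constant $c_1>0$.

*Step 3: an isolated observation.* The bump $c_0u_k$ has mass of order $hx_k\asymp1/n$, and the later bumps have total mass $o(1/n)$. Let $E_k$ be the event that exactly one observation, say $Y$, lies in $[0,2x_k]$, and that $Y\ge x_k$. Then $\liminf P(E_k)>0$.

Suppose that $E_k$ occurs, that $\hat v\le h$, and that $\hat\epsilon\le x_k$. Then $Y-\hat\epsilon\in[0,2x_k]$, and for large $k$,

$$\Delta_n(\hat\theta_n)\ge\frac{\kappa_{\hat v}(Y,Y)}n-f(Y-\hat\epsilon)\ge\frac c{nhx_k}-Ch\ge c'>0.$$

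It thus suffices to show that $P(\hat\epsilon\le x_k\mid E_k)\to1$. For $\alpha\le1/2$ this follows from (A.20), since $h\le x_k$. Assume henceforth that $1/2<\alpha\le1/\sqrt2$.

*Step 4: cross-validation does not remove the spike.* Given $E_k$, the other $n-1$ observations are independent with density

$$\tilde f=\tilde c\,(p+w+\tilde r),\qquad\tilde r=\sum_{j>k}w_j,\qquad\tilde c\to c_0.$$

This density is supported in $[x_{k-1},2]$, where $1/x_{k-1}=\tilde O(1)$. Extended by zero to the real line, it is $\alpha$-Hölder uniformly in $k$. All estimates below are uniform in $c_1h\le v\le h$ and $0\le\epsilon,t\le h$.

By (A.6), the pairs involving $Y$ make an exponentially small contribution, in $\omega$, to the double sum in $UCV$. The other observations make an exponentially small contribution to $\hat g_v$ on $[0,h]$. Hence $\int_0^\epsilon\hat g_v^2\le C/(n^2vx_k)=O(1/n)$, and

$$UCV(v,\epsilon)-UCV(v,0)=-2(1-2/n)\int_0^\epsilon U(t)\,dt+O(1/n).\tag{A.21}$$

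Here $U(t)$ is the average of $\partial_z\kappa_v(X_i+t,X_j)$ over ordered pairs of distinct observations other than $Y$.

On the support of $\tilde f$, (A.6) shows that the kernel of $U(t)$ has supremum $\tilde O(h^{-2})$, and that its second moment and $B^2$ are $\tilde O(h^{-3})$. The function $\partial_z\kappa_v$ integrates to zero in each variable. Subtracting a constant from $\tilde f$ and using the Hölder bound therefore shows that both first-order Hoeffding projections are $\tilde O(h^{\alpha-1})$.

Apply (A.1) and (A.2) on a polynomial grid of $(v,t)$, as before. With conditional probability tending to one,

$$U(t)-\langle\tilde f,\tau_t(S\tilde f)'\rangle=\tilde O\big(h^{\alpha-1}n^{-1/2}+h^{-3/2}n^{-1}+h^{-2}n^{-2}\big)=\tilde O(h^{2\alpha-1/2}).\tag{A.22}$$

We now compute the mean. The terms involving $\tilde r$ are exponentially small. For $x\le2$,

$$(Sp)'(x+t)=E[T^2p'(T(x+t))]=p'(x)+\tilde O(h).$$

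Also $\langle p,p'\rangle=0$ and $\langle w,p'\rangle=\tilde O(h^{1+\alpha})$. Hence $\langle p+w,\tau_t(Sp)'\rangle=\tilde O(h)$. By (A.17),

$$\langle p,\tau_t(Sw)'\rangle=-\langle p',\tau_tSw\rangle=\tilde O(h^{1+\alpha}).$$

For the remaining term we need the sharper estimate $m=\lambda+O(h)$. To see it, note that $E|\log T-(T-1)|=-E\log T\le ET^{-1}-1=O(v^2)$. Therefore

$$m=Ee^{i\omega(T-1)}+O(v+\omega v^2)=e^{-i\omega}(1-i\omega v^2)^{-1/v^2}+O(h)=\lambda+O(h).$$

Now (A.18) gives

$$\langle w,\tau_t(Sw)'\rangle=-\frac\lambda2h^{2\alpha-1}\int\frac{\chi(x)^2}x\sin\big(\omega\log(1+t/x)\big)dx+O(h^{2\alpha}).$$

Here $\lambda\ge e^{-1/2}$, and the argument of the sine lies in $[\omega t/3,1]$. Collecting terms,

$$\langle\tilde f,\tau_t(S\tilde f)'\rangle\le-ch^{2\alpha-2}t+\tilde O(h).$$

Since $2\alpha-1/2<1$, substitution in (A.21) and (A.22) yields

$$UCV(v,\epsilon)-UCV(v,0)\ge ch^{2\alpha-2}\epsilon^2-\tilde O(h^{2\alpha-1/2})\,\epsilon-O(h^{1+2\alpha}).$$

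For $\epsilon\ge x_k=h^{2\alpha}$, the ratios of the last two terms to the first are $\tilde O(h^{3/2-2\alpha})$ and $O(h^{3-4\alpha})$. Both tend to zero, because $\alpha\le1/\sqrt2<3/4$. So no $\epsilon\in[x_k,h]$ can belong to a minimizer with $c_1h\le v\le h$. Together with Step 2, this gives $P(\hat\epsilon\le x_k\mid E_k)\to1$.

By Step 3, $\liminf_kP\{\Delta_{n_k}(\hat\theta_{n_k})\ge c'\}>0$. This proves necessity in (b) and (c). □

**Proof of Theorem 4.** A uniformly continuous density is bounded, and the constraint forces $\epsilon\ge\zeta$. By Step 1 of the proof of Proposition 1, $UCV+\Gamma_n=(1+o(1))R$ uniformly on the constrained set. Hence a.s.

$$R(\theta_n^*)\le(1+o(1))\,R(n^{-1/4},n^{-1/4})\to0.$$

Lemma 1 gives $\theta_n^*\to(0,0)$. The constraint gives $W(v)L/(n\epsilon)\le C/L^2$, so Theorem 1 applies. The last assertion follows from (A.16). □
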